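# A Short Proof of the Robust Maximum Likelihood Theorem for the Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of a theorem of Calafiore and El Ghaoui on estimation in linear models with well-posed, norm-bounded linear-fractional uncertainty. The theorem states that a semidefinite program (SDP) bounds the worst-case estimation cost from above, and that the bound is exact for unstructured uncertainty. Both assertions are read off one completion of squares. The multiplier needed for exactness is obtained by maximizing a quotient of quadratic forms and applying the parallelogram identity at the maximizer. The proof does not invoke the S-procedure, a separation or duality theorem, or Schur complements. The scalings are stated with a transposition that is needed when the uncertainty structure is not invariant under transposition.

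*Key words:* Robust estimation, Least squares, Semidefinite programming, Linear Matrix Inequalities, S-procedure.

## 1 Introduction

Fitting a linear model to Gaussian data leads to a least squares problem. When the regression matrix and the covariances are themselves uncertain, it is natural to minimize the largest cost compatible with the uncertainty. Calafiore and El Ghaoui [3, Theorem 3] showed that, for well-posed linear-fractional uncertainty, this minimax value is bounded above by the value of an SDP, with equality when the uncertainty is a single full block. Their result builds on robust least squares [5], robust semidefinite programming [6], and the scalings of [7].

The proof in [3] rewrites the cost as an uncertain linear matrix inequality (LMI), embeds this LMI in an auxiliary linear-fractional model, and applies a robustness lemma. For exactness, that lemma quotes the lossless S-procedure [2], which contains the real difficulty. The survey [10] describes three proofs of the S-procedure. Yakubovich's [15] combines the convexity theorem of Dines [4] with a separation argument, and this is still the standard derivation; see [14]. The second uses semidefinite duality and the extraction of a rank-one solution [1,13], and the third goes through Yuan's lemma [16]. A further proof, based on dual cones in the plane, is given in [8].

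Closest to the present approach are the extremal characterizations of the multiplier in the theory of pairs of quadratic forms. In the theorem of Krein and Šmul'jan [9], the admissible multipliers form an interval whose endpoints are extrema of the quotient of the two forms. The usual proof joins a vector where the constraint form is positive to one where it is negative. It then finds the two zeros of the form on that line, and uses them to compare the two quotients. For related results, see Reid [11] on definite pencils, and [12] on the absence of local non-global minimizers in homogeneous quadratic problems.

Here we also take an extremum of a quotient, but no such comparison is needed. The extremum is attained in the *interior* of the constraint cone. The candidate certificate is therefore a quadratic form with a local minimum, and such a form is nonnegative everywhere. One small perturbation of the constraint gives the strict inequality and also covers all degenerate data. We apply this directly to the quadratic form of the LMI in [3], so that the robustness lemma and the auxiliary model disappear as well.

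The theorem is not new, and neither is the statement of Lemma 1 below. The scaling inequality and the rank-one perturbation used in Section 3 are standard [2,3,7]. The contribution is the proof, whose interior-maximizer step we have not found in the literature on the S-procedure. No cited result is used in it.

**Notation.** All matrices are real. We write $X\succ0$ ($X\succeq 0$) when $X$ is symmetric and positive definite (semidefinite). The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the largest singular value of a matrix. Quadratic forms are homogeneous.

## 2 Problem Statement

Let $y_s$ be the measurements and $x_s$ a prior estimate of a parameter $x\in\mathbb R^n$. The regression matrix $C$ and the covariances $D$ and $P$ depend on an uncertain matrix $\Delta$. The cost considered in [3] is $\|F(\Delta)x-g(\Delta)\|^2$, where

$$
F(\Delta)=\begin{bmatrix}D^{-1/2}(\Delta)\,C(\Delta)\\ P^{-1/2}(\Delta)\end{bmatrix},\qquad
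g(\Delta)=\begin{bmatrix}D^{-1/2}(\Delta)\,y_s\\ P^{-1/2}(\Delta)\,x_s\end{bmatrix}.
$$

This block form plays no role in what follows. Only the representation described next is used.

### 2.1 LFT Uncertainty Models

Let $\mathbf\Delta$ be a linear subspace of $\mathbb R^{p\times q}$, and let $\mathbf\Delta_1=\{\Delta\in\mathbf\Delta:\|\Delta\|\le1\}$. The data are given as a linear fractional transformation (LFT),

$$
[F(\Delta)\ \ g(\Delta)]=[F\ \ g]+L\Delta(I-H\Delta)^{-1}[R_F\ \ R_g],
$$

with $F\in\mathbb R^{N\times n}$, $L\in\mathbb R^{N\times p}$ and $H\in\mathbb R^{q\times p}$. As in [3], the model is assumed *well-posed*, that is, $I-H\Delta$ is invertible for every $\Delta\in\mathbf\Delta_1$. For a given $x$, put

$$
a=Fx-g,\qquad b=R_Fx-R_g,\qquad r(\Delta)=a+L\Delta(I-H\Delta)^{-1}b, \tag{1}
$$

so that $r(\Delta)=F(\Delta)x-g(\Delta)$. Define

$$
\rho(x)=\max_{\Delta\in\mathbf\Delta_1}\|r(\Delta)\|,\qquad \eta_{WCML}=\inf_x\rho(x).
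$$

A worst-case maximum likelihood (WCML) estimate is a minimizer of $\rho$.

The *scaling subspace* $\mathcal B$ consists of the triples $(S,T,G)$, with $S\in\mathbb R^{q\times q}$ and $T\in\mathbb R^{p\times p}$ symmetric and $G\in\mathbb R^{p\times q}$, such that

$$
T\Delta=\Delta S,\qquad G\Delta^T=-\Delta G^T\qquad\text{for all }\Delta\in\mathbf\Delta. \tag{2}
$$

This is the scaling subspace of [3] for the transposed structure $\{\Delta^T:\Delta\in\mathbf\Delta\}$, and the proof in [3] does apply its lemma to the transposed model. The distinction vanishes when $\mathbf\Delta$ is invariant under transposition, as it is for repeated scalar blocks and square full blocks. For other structures the transposition is needed. Without it the dimensions in the SDP do not match when $p\ne q$, and the bound can fail when $p=q$ (Section 4).

### 2.2 Multiplier Lemma

Exactness rests on the following strict form of the S-procedure.

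**Lemma 1** *Let $\phi,\psi$ be quadratic forms on $\mathbb R^d$. Suppose that the set $Z=\{\xi:\|\xi\|=1,\ \psi(\xi)\ge0\}$ is nonempty and that $\phi>0$ on $Z$. Then $\phi-\tau\psi$ is positive definite for some $\tau>0$.*

A complete proof is given in Appendix A.

**Remark 2** *The lemma does not ask for a point where $\psi>0$. Such a point may fail to exist in our application, for instance when $L=0$ and $H=0$.*

## 3 Robust Estimation

With $a,b$ as in (1), the LMI of [3] is

$$
\begin{bmatrix}
I-LTL^T & -L(TH^T+G) & a\\
-(HT+G^T)L^T & S-HTH^T-HG-G^TH^T & b\\
a^T & b^T & \eta^2
\end{bmatrix}\succ0. \tag{3}
$$

It is affine in $(x,S,T,G,\eta^2)$, so minimizing $\eta^2$ subject to (3) and

$$
(S,T,G)\in\mathcal B,\qquad S\succ0,\qquad T\succ0 \tag{4}
$$

is an SDP. Since the constraints are strict, optimal values are understood as infima, with $\inf\emptyset=+\infty$. For fixed $x$, let $\bar\rho(x)$ be the infimum of the $\eta>0$ for which (3) and (4) are feasible, and let $\eta_{RML}=\inf_x\bar\rho(x)$. A robust maximum likelihood (RML) estimate is a minimizer of $\bar\rho$.

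### 3.1 Robust ML Estimation

**Theorem 3** (Calafiore and El Ghaoui) *Assume that the model is well-posed, and fix $x\in\mathbb R^n$ and $\eta>0$.*

*(a) For any structure $\mathbf\Delta$, if (3) and (4) hold, then $\|r(\Delta)\|<\eta$ for all $\Delta\in\mathbf\Delta_1$.*

*(b) If $\mathbf\Delta=\mathbb R^{p\times q}$ and $\|r(\Delta)\|<\eta$ for all $\Delta\in\mathbf\Delta_1$, then (3) and (4) hold with $(S,T,G)=(\tau I,\tau I,0)$ for some $\tau>0$.*

*Consequently $\rho\le\bar\rho$ and $\eta_{WCML}\le\eta_{RML}$. When $\mathbf\Delta=\mathbb R^{p\times q}$, we have $\rho=\bar\rho$, so that $\eta_{RML}=\eta_{WCML}$ and the RML and WCML estimates coincide.*

**PROOF.** For $\xi=(u,v,t)\in\mathbb R^N\times\mathbb R^q\times\mathbb R$, write $w=L^Tu+H^Tv$. The quadratic form of the matrix in (3) is $\phi-\psi_{S,T,G}$, where

$$
\phi(\xi)=\|u\|^2+2t(u^Ta+v^Tb)+\eta^2t^2,\qquad
\psi_{S,T,G}(\xi)=w^TTw+2w^TGv-v^TSv.
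$$

For $\Delta\in\mathbf\Delta_1$, the relation $v=\Delta^Tw$ reads $v^T(I-H\Delta)=u^TL\Delta$. It is thus equivalent to

$$
v^T=u^TL\Delta(I-H\Delta)^{-1}. \tag{5}
$$

When (5) holds, $u^Ta+v^Tb=u^Tr(\Delta)$, and therefore

$$
\phi(\xi)=\|u+t\,r(\Delta)\|^2+t^2\left(\eta^2-\|r(\Delta)\|^2\right). \tag{6}
$$

(a) Given $\Delta\in\mathbf\Delta_1$, take $t=1$, $u=-r(\Delta)$, and $v$ as in (5). Then (6) and (3) give

$$
\eta^2-\|r(\Delta)\|^2=\phi(\xi)>\psi_{S,T,G}(\xi)=w^T(T-\Delta S\Delta^T)w+2w^TG\Delta^Tw.
$$

By (2), $G\Delta^T$ is skew-symmetric, so the last term is zero. Also by (2), the symmetric matrix $T-\Delta S\Delta^T$ equals $T(I-\Delta\Delta^T)$. This is similar to $T^{1/2}(I-\Delta\Delta^T)T^{1/2}\succeq0$, so its eigenvalues are nonnegative. Hence $\|r(\Delta)\|<\eta$.

(b) Let $\psi(\xi)=\|w\|^2-\|v\|^2$, and suppose that $\psi(\xi)\ge0$. The matrix $\Delta=wv^T/\|w\|^2$ (or $\Delta=0$ if $w=0$) satisfies $\|\Delta\|\le1$ and $v=\Delta^Tw$, so (5) and (6) hold. By (6), $\phi(\xi)>0$ unless $t=0$ and $u=0$, in which case $\xi=0$ by (5). Since $\psi(0,0,1)=0$, Lemma 1 applies, and $\phi-\tau\psi$ is positive definite for some $\tau>0$. This is (3) for the triple $(\tau I,\tau I,0)$, which satisfies (4).

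Taking infima over $\eta$, and then over $x$, gives the remaining assertions. □

**Remark 4** *Conditions (3) and (4) also certify well-posedness. Suppose that $v^T(I-H\Delta)=0$ with $v\neq0$ and $\Delta\in\mathbf\Delta_1$. Then $\xi=(0,v,0)$ satisfies $v=\Delta^Tw$, so $\psi_{S,T,G}(\xi)\ge0$ as in (a). Since $\phi(\xi)=0$, this contradicts (3).*

### 3.2 Robust Linear Estimation

The same proof covers the linear estimates $x=Kz$ of [3, Section 3.2], where $z$ collects $y_s$ and $x_s$. There $g=\mathcal G_1z$ and $R_g=\mathcal G_2z$ for fixed matrices $\mathcal G_1,\mathcal G_2$. In (1), take the *matrices* $a=FK-\mathcal G_1$ and $b=R_FK-\mathcal G_2$, so that the residual is $r(\Delta)z$. In (3), replace $\eta^2$ by $\eta^2I$. The variable $t$ is now a vector, and (6) becomes

$$
\phi(\xi)=\|u+r(\Delta)t\|^2+\eta^2\|t\|^2-\|r(\Delta)t\|^2.
$$

In (a), take any unit vector $t$ and $u=-r(\Delta)t$. In (b), use a point $(0,0,t)$ with $\|t\|=1$ in place of $(0,0,1)$. Both assertions follow, with $\|r(\Delta)\|$ read as the operator norm.

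## 4 Example

A scalar model shows the role of the perturbation $\varepsilon$ in Appendix A and of the transposition in (2). Take one observation $y_s=1$ of unit variance, no prior, and the regressor $1+\delta$ with $|\delta|\le1$. Then $\rho(x)=|x-1|+|x|$ and $\eta_{WCML}=1$.

First represent the model with $p=q=1$, $F=g=L=R_F=1$ and $H=R_g=0$. At $x=1$,

$$
\phi=u^2+2tv+\eta^2t^2,\qquad \psi=u^2-v^2,
$$

and $\phi-\tau\psi$ is positive definite exactly when $\eta^{-2}<\tau<1$. Thus $\bar\rho(1)=1$, as Theorem 3 predicts. For $\eta>1$, the maximum of $\psi/\phi$ on $Z$ is $1$. Without the perturbation, the construction in Appendix A would therefore return the endpoint $\tau=1$, where (3) is only semidefinite.

Next represent the same model with $\mathbf\Delta=\{\delta e_1e_2^T:\delta\in\mathbb R\}\subset\mathbb R^{2\times2}$, $L=e_1^T$, $R_F=e_2$, $H=0$ and $R_g=0$, where $e_1,e_2$ are the coordinate vectors. The untransposed relations $S\Delta=\Delta T$ and $G\Delta=-\Delta^TG^T$ admit

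$$
T=\tfrac12I,\qquad S=\operatorname{diag}(\tfrac12,s),\qquad G=0
$$

for every $s>0$. At $x=1$, (3) then holds whenever $s\eta^2>1$, which would give the false bound $0$. Condition (2) excludes this by forcing $S_{22}=T_{11}$.

## 5 Conclusions

For well-posed LFT models, we have proved the SDP bound of [3] for every uncertainty structure, with the scalings (2), and its exactness in the unstructured case. Both follow from the identity (6). The additional step for exactness uses only compactness and the parallelogram identity, and it requires no separate treatment of degenerate data.

## A Appendix

**Proof of Lemma 1**

On the compact set $\{\xi:\|\xi\|=1,\ \phi(\xi)\le0\}$, which may be empty, we have $\psi<0$. Choose $\varepsilon>0$ so small that the form

$$
\chi(\xi)=\psi(\xi)+\varepsilon\|\xi\|^2
$$

is still negative there. Then $\phi>0$ on the compact set $Y=\{\xi:\|\xi\|=1,\ \chi(\xi)\ge0\}$, which contains $Z$. Hence $\chi/\phi$ attains its maximum over $Y$ at some point $\xi_0$. This maximum is positive, because $\chi\ge\varepsilon$ on $Z$. Call it $1/\tau$.

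The form $Q=\phi-\tau\chi$ vanishes at $\xi_0$ and, by homogeneity, is nonnegative wherever $\chi\ge0$. Since $\chi(\xi_0)>0$, it is nonnegative in a neighborhood of $\xi_0$. For any $\xi\in\mathbb R^d$ and all small $s>0$, the parallelogram identity gives

$$
0\le Q(\xi_0+s\xi)+Q(\xi_0-s\xi)=2Q(\xi_0)+2s^2Q(\xi)=2s^2Q(\xi).
$$

Thus $Q\ge0$ everywhere, that is, $\phi(\xi)-\tau\psi(\xi)\ge\tau\varepsilon\|\xi\|^2$ for all $\xi$. □
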